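# Which Robust Losses Can Be Trained? Supermodular Entropy and the Spurious Minima of Minimum-Divergence Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust classifiers replace cross-entropy by a bounded, hence non-convex, loss. Their statistical guarantees concern global minimizers, but they are trained by local descent. Under a mild non-degeneracy condition, we determine exactly which bounded losses treating the classes alike never trap descent in a correctly specified softmax model. The loss must be proper up to a temperature, and its generalized entropy must be *supermodular*. Every other loss has a trap with error close to one on a problem with Bayes error close to zero. Under a local curvature condition, it also fails on a problem where gradient flow starts from zero. With two classes supermodularity is automatic. With three or more it fails for the Brier score, the $\beta$-divergences and forward-corrected cross-entropy, and an rSDNet loss is free of traps if and only if $\beta=0$. For supermodular losses, arbitrary contamination of a fraction $\epsilon$ of the features and labels creates only traps of depth $O(\epsilon)$. An average of the trap-free rSDNet losses is bounded and Fisher consistent, and stochastic gradient descent on it converges globally at a polynomial, dimension-free rate.

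**Keywords:** Robust learning; $S$-divergences; proper scoring rules; spurious local minima; supermodularity; label noise.

## 1 Introduction

The categorical cross-entropy (CCE) loss is unbounded, so a few corrupted observations can dominate it. Other convex losses are also vulnerable (Long and Servedio, 2010). Many robust methods therefore use bounded losses. Examples include the $\beta$-divergence loss (Basu et al., 1998; Castilla et al., 2018), generalized cross-entropy (Zhang and Sabuncu, 2018) and forward-corrected CCE (Patrini et al., 2017). These losses are non-convex even in the last layer of a network, where CCE is convex.

Jana and Ghosh (2026) proposed rSDNet, a two-parameter family of such losses derived from the $S$-divergences of Ghosh et al. (2017). Their aim was a single objective that resists both label noise and corrupted inputs without losing accuracy on clean data. They studied population minimizers and left convergence dynamics open. Majumdar et al. (2026) subsequently studied statistical consistency when the minimizer is not unique. A more basic question remains: can the robust loss itself prevent descent from reaching the truth, even when the model is correct and the data are clean and unlimited?

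For two classes the known answers are reassuring. Mei et al. (2018) showed that the squared loss of a correctly specified sigmoid unit has a unique local minimum, which gradient descent finds. Sypherd et al. (2022) studied quasi-convexity of generalized cross-entropy in the binary logistic model. The many local minima of Auer et al. (1996) occur for data that the model cannot fit. For several classes, Reid et al. (2012) characterized the convex proper composite losses, and Sablica et al. (2026) characterized softmax by concavity of the likelihood. Convexity criteria, however, exclude every non-constant bounded loss.

We answer the question for any number of classes by a necessary and sufficient condition, without assuming that the loss is proper. To our knowledge, no such characterization was known. It shows that the binary result of Mei et al. fails for three classes, and that the two main subfamilies of $S$-divergences behave oppositely: power divergences are free of traps, while $\beta$-divergences are not. Sufficiency follows by recognizing the Jacobian of a good loss as the generator of a Markov chain. Necessity follows from a construction that turns a single violation of the condition into a trap in all parameter directions.

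Section 2 gives the setting and Section 3 the characterization. Section 4 applies it to existing losses and constructs a robust loss with a global convergence rate. Section 5 discusses limitations, and Appendix A contains the proofs.

## 2 The learning framework

### 2.1 Model setup and notation

Let $J\ge2$ be the number of classes, $\Delta_J$ the probability simplex and $\sigma$ the softmax map. Logits matter only up to a common shift, so we take them in $V=\{z\in\mathbb R^J:\sum_jz_j=0\}$. We write $\bar e_j$ for the projection of the unit vector $e_j$ onto $V$, and $z_{ik}=z_i-z_k$. Unmarked norms are Euclidean.

A *criterion* is a function $D(p^*,p)$ giving the cost of predicting $p$ when the true class probabilities are $p^*$. A *loss* $\ell=(\ell_1,\dots,\ell_J)$ defines the criterion $D(p^*,p)=\sum_yp^*_y\ell_y(p)$. In terms of logits, put
$$L(u,z)=D(\sigma(u),\sigma(z)).$$

To isolate the effect of the criterion, we consider a softmax layer. Its parameter is an affine map $W:\mathbb R^d\to V$, identified with its weights and intercept. The input $X$ may be raw data or the output of hidden layers. The model is *correctly specified* if $P(Y=y\mid X)=\sigma_y(W^*(X))$ for some $W^*$. The population risk is then
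$$\mathcal R(W)=E\,L(W^*(X),W(X)).$$
The *error* of $W$ is the misclassification probability of $\arg\max_jW(X)_j$, with ties broken by a fixed rule.

### 2.2 The two $S$-divergence criteria

Let $A=1+\lambda(1-\beta)$ and $B=\beta-\lambda(1-\beta)$, so that $A+B=1+\beta$. The admissible set is $\mathcal T=\{(\beta,\lambda):0\le\beta\le1,\ A>0,\ B>0\}$, and
$$S_{\beta,\lambda}(p^*,p)=\frac1A\sum_j\Big[p_j^{1+\beta}-\frac{1+\beta}{B}p_j^B(p_j^*)^A+\frac AB(p_j^*)^{1+\beta}\Big].$$
Up to an additive constant, the rSDNet loss is $S_{\beta,\lambda}(e_y,p)$, that is,
$$\ell_y^{\beta,\lambda}(p)=\frac1A\Big[\sum_jp_j^{1+\beta}-\frac{1+\beta}Bp_y^B\Big].\tag{1}$$
Jana and Ghosh use two population criteria. One is $S_{\beta,\lambda}$ itself. The other is the expectation of (1), which is the limit of the training objective. They differ in general, and we treat both.

### 2.3 Traps and assumptions

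A *trap* is a compact set $K$ of parameters that contains no parameter attaining the Bayes error and satisfies
$$\min_{K}\mathcal R<\min_{\partial K}\mathcal R.$$
The difference between the two sides is its *depth*. A trap contains a spurious local minimizer. It also contains an open set of starting points from which no continuous descent path can leave $K$. A criterion is *trap-free* if no correctly specified model has a trap, whatever the dimension and the law of $X$.

Let $\pi(r)=(e^r,1,0,\dots,0)/(1+e^r)$. We use the following assumptions.

**(A1)** $D$ is continuous on $\Delta_J\times\Delta_J$ and invariant under relabeling of the classes, and $L$ is twice continuously differentiable.

**(A2)** There are $s,\tau>0$ such that $r\mapsto D(\pi(s),\pi(r))$ has a strict local minimum at $r=\tau s$.

**(A3)** As operators on $V$, $\nabla^2_{zz}L(0,0)$ is positive definite and $\nabla^2_{zu}L(0,0)$ is invertible.

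Assumption (A1) implies boundedness. Assumption (A2) asks that an intermediate probability be locally optimal in at least one two-class problem. It holds with $\tau=1$ for every divergence and every strictly proper loss, but it excludes the mean absolute error. We need (A3) only for the statement about small initialization.

## 3 Theoretical guarantees

### 3.1 A dichotomy for general criteria

The deciding property is monotonicity along rays of logits:
$$t\mapsto L(u,\tau u+tw)\ \text{ is non-decreasing on }[0,\infty)\text{ for all }u,w\in V.\tag{2}$$

**Theorem 3.1 (Dichotomy).** *Assume (A1) and (A2), and let $\tau$ be as in (A2).*

*(a) If (2) holds, then in every correctly specified model the risk is non-increasing along the segment from any $W$ to $\tau W^*$. In particular, $D$ is trap-free.*

*(b) If (2) fails, then for every $\delta\in(0,1/2)$ there is a correctly specified model with Bayes error at most $\delta$ and a trap in which every parameter has error at least $1-\delta$. One can take $d=2J-2$ and $X$ finitely supported.*

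*(c) If (2) fails and (A3) holds, there are a correctly specified model, again with $d=2J-2$ and finite support, and constants $r,c_0>0$ with the following property. Gradient flow on $\mathcal R$ from any $W$ with $\|W\|\le r$ enters a trap and stays there. From then on its error exceeds the Bayes error by at least $c_0$.*

**Remark 3.1.** For a bounded loss and finitely supported $X$, the empirical risk converges uniformly to $\mathcal R$. The traps in (b) therefore persist in large samples with probability tending to one.

They also yield spurious minima of ReLU networks with biases, of any depth and with hidden widths at least $J-1$. On the finite support, such a network can compute any affine $W$ with all units strictly active, by using large biases. Nearby network parameters then compute nearby affine maps, so a minimizer in the trap gives a local minimizer of the network. This embedding is the one used by Yun et al. (2019).

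### 3.2 Characterization by supermodular entropy

The *entropy* of a loss is its Bayes risk, extended homogeneously:
$$H(a)=\min_{p\in\Delta_J}\sum_ya_y\ell_y(p),\qquad a\in(0,\infty)^J.$$
It is *supermodular* if $H(a\vee b)+H(a\wedge b)\ge H(a)+H(b)$, with maxima and minima taken coordinatewise. For a $C^2$ function, this is equivalent to $H_{yj}:=\partial_y\partial_jH\ge0$ for all $y\ne j$ (Topkis, 1978). We call the loss *proper at temperature $\tau$* if $z=\tau u$ minimizes $L(u,\cdot)$ for every $u$.

**Theorem 3.2 (Trap-free losses).** *Let a loss satisfy (A1) and (A2), and let $\tau$ be as in (A2). The following are equivalent.*

1. *The loss is trap-free.*
2. *It is proper at temperature $\tau$, and raising a wrong logit never lowers it: $\partial\ell_y(\sigma(z))/\partial z_j\ge0$ for all $j\neq y$ and $z\in\mathbb R^J$.*
3. *It is proper at temperature $\tau$, and its entropy is supermodular.*

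*These conditions imply that $\ell_y$ is constant on the face $\{p:p_y=0\}$. Moreover, every loss that is proper at temperature $\tau$ satisfies, with $p^*=\sigma(u)$ and $q=\sigma(z/\tau)$,*
$$\langle\nabla_zL(u,z),z-\tau u\rangle=\sum_{y<j}H_{yj}(q)\,(p_y^*q_j-p_j^*q_y)\log\frac{p_y^*q_j}{p_j^*q_y}.\tag{3}$$

Under condition 2, the matrix $\big(\partial\ell_y(\sigma(z))/\partial z_j\big)_{y,j}$ generates a reversible Markov chain on the classes with stationary law $q$. Identity (3) is then the classical formula for entropy production (Schnakenberg, 1976).

For $J=2$, homogeneity and concavity give $a_2H_{12}=-a_1H_{11}\ge0$. Supermodularity is thus automatic, which explains why the obstruction does not appear in the binary literature.

**Example 3.1.** Take the Brier loss $\|p-e_y\|^2$ with three classes and $y=1$. The prediction $(0,1,0)$ costs $2$, whereas $(0,\frac12,\frac12)$ costs $\frac32$. The loss therefore rewards placing a misclassified point on the boundary between two wrong classes. By Theorems 3.1 and 3.2, this reward suffices to create traps with error arbitrarily close to one.

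### 3.3 Global convergence and tolerance against contamination

**Theorem 3.3.** *Let a loss with values in $[0,1]$ satisfy the equivalent conditions of Theorem 3.2. Let $P$ be the law of $(X,Y)$ in a correctly specified model.*

*(a) Suppose that $X$ is bounded and $H_{yj}>0$ for all $y\ne j$. Then every stationary point of $\mathcal R$ satisfies $W(X)=\tau W^*(X)$ almost surely. Gradient flow converges to such a point from every initialization.*

*(b) Let $\mathcal R_\epsilon$ be the risk under $(1-\epsilon)P+\epsilon P'$, where $P'$ is any law of features and labels. Along the segment from any $W$ to $\tau W^*$, $\mathcal R_\epsilon$ never exceeds an earlier value by more than $\epsilon$. Hence every trap of $\mathcal R_\epsilon$, with error measured under $P$, has depth at most $\epsilon$.*

Part (a) applies to the last layer of any network. At a stationary point of the whole network, if the learned features are bounded and can express the true logits, then $\sigma(z/\tau)$ is the true posterior.

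Part (b) covers instance-dependent label noise of rate at most $\epsilon$ and corrupted inputs of arbitrary size. Its bound does not depend on the dimension, the feature distribution or $\|W^*\|$. Shallow traps under contamination cannot be excluded (Remark A.1).

## 4 Application to robust losses

### 4.1 Classification of existing objectives

Under uniform label noise of rate $\eta$, the transition matrix $T$ has diagonal entries $1-\eta$ and off-diagonal entries $\eta/(J-1)$. Forward correction minimizes the negative log-likelihood $-\log(Tp)_{\tilde y}$ of the noisy label $\tilde y$. Its population risk equals the clean-label risk of
$$\ell^F_y(p)=-\sum_kT_{yk}\log(Tp)_k.$$
A bounded separable Bregman loss has the form
$$\ell^\phi_y(p)=\sum_k\big[p_k\phi'(p_k)-\phi(p_k)\big]-\phi'(p_y),$$
where $\phi\in C^1[0,1]\cap C^3(0,1)$ and $\phi''>0$ on $(0,1)$.

**Theorem 4.1.** *All the criteria below satisfy (A1)–(A3).*

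*(a) Let $J\ge3$ and $(\beta,\lambda)\in\mathcal T$. The rSDNet loss (1) is trap-free if and only if $\beta=0$, in which case its temperature is $1/A$. The divergence $S_{\beta,\lambda}$ is also trap-free if and only if $\beta=0$.*

*(b) For $J\ge3$ and every $0<\eta<1-1/J$, forward-corrected CCE is not trap-free.*

*(c) For $J\ge4$, no bounded separable Bregman loss is trap-free.*

In each negative case, both failures (b) and (c) of Theorem 3.1 occur. These cases include the whole range $\beta\in(0,0.1]$ recommended by Jana and Ghosh. At $\lambda=0$, Remark 3.1 shows that the estimating equations of Castilla et al. (2018) can have inconsistent roots. Part (b) shows that maximum likelihood under label noise has traps even when the noise matrix is known exactly.

### 4.2 A bounded loss with a polynomial convergence rate

Put $\gamma=B/A$. After the logits are rescaled by its temperature, the trap-free loss $\ell^{0,\lambda}$ becomes a positive affine function of $-(p_y/\|p\|_{1+\gamma})^\gamma$. This is the pseudospherical score (Gneiting and Raftery, 2007), which underlies the $\gamma$-divergence of Fujisawa and Eguchi (2008).

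For fixed $\gamma$, the weights $H_{yj}$ in (3) can be exponentially small in the logits. Since propriety and supermodularity survive averaging, we can remove this defect by taking
$$\bar\ell_y(p)=1-\int_0^1\Big(\frac{p_y}{\|p\|_{1+\gamma}}\Big)^{\gamma}d\gamma.\tag{4}$$

To state the rate, let $p(x;\theta)=\sigma(z(x;\theta))$ be a network differentiable in $\theta$. Let $\theta$ range over a closed convex set $\Theta$ of diameter at most $\varrho$. Suppose that, for all $x\in\mathcal X$ and $\theta\in\Theta$,
$$\|\nabla_\theta z(x;\theta)\|_{\rm op}\le G,\qquad\min_jp_j(x;\theta)\ge e^{-\Lambda}.$$
Write $p^*(x)=\sigma(u(x))$ for the true posterior. Suppose that some $\theta^*\in\Theta$ satisfies
$$\sup_{\theta\in\Theta}E\big\|z(X;\theta)+\nabla_\theta z(X;\theta)(\theta^*-\theta)-u(X)\big\|\le\zeta.\tag{5}$$
Thus $\zeta$ measures misspecification together with non-linearity in $\theta$.

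**Theorem 4.2.** *The loss $\bar\ell$ takes values in $[0,1]$, is strictly proper and trap-free, and has $H_{yj}>0$ for $y\ne j$.*

*(a) Let $P$ have posterior $p^*$, let $P'$ be arbitrary, and let $\epsilon<1$. Every predictor $p(\cdot)$ whose risk under $(1-\epsilon)P+\epsilon P'$ is at most that of $p^*$ satisfies*
$$E_P\|p(X)-p^*(X)\|_1^2\le128(\log J)^2\frac{\epsilon}{1-\epsilon}.$$

*(b) Let $n$ independent observations from $P$ arrive sequentially. An adversary who sees the past and the current observation may replace the latter by any input in $\mathcal X$ and any label. Suppose it does so at most $\epsilon n$ times in expectation. Then projected stochastic gradient descent on $\bar\ell$, with step size $\varrho/(G\sqrt n)$ and any $\theta_1\in\Theta$, satisfies*
$$\frac1n\sum_{i=1}^nE\,\mathrm{KL}\big(p^*(X)\,\|\,p(X;\theta_i)\big)\le16\Lambda^2\Big(\frac{\varrho G}{\sqrt n}+2\varrho G\epsilon+\zeta\Big),$$
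*where $X$ is a fresh clean input.*

For a correctly specified softmax layer with $\|x\|\le1$ and parameters of norm at most $R$, one can take $\zeta=0$, $G=\sqrt2$, $\varrho=2R$ and $\Lambda=2R+\log J$. The bound is then polynomial in $R$ and $\log J$, and independent of $d$. CCE satisfies a bound like (b) by convexity, but it satisfies neither (a) nor Theorem 3.3(b).

## 5 Concluding remarks

A bounded loss that treats the classes alike and estimates probabilities avoids traps exactly when it is proper up to a temperature and has supermodular entropy. The second condition is invisible with two classes, and Fisher consistency does not imply it. Within rSDNet it selects the line $\beta=0$.

The negative results are worst-case statements over feature distributions. They do not contradict good performance on benchmarks, and the constant $c_0$ in Theorem 3.1(c) may be small. The positive results concern non-convexity caused by the loss, and they do not exclude bad minima caused by hidden layers. We have not classified losses that violate (A2). It also remains open whether non-supermodular losses have traps under Gaussian features.

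## Appendix A. Proofs of the results

### A.1 Proof of Theorem 3.1(a) and (b)

For (a), apply (2) with $u=W^*(X)$ and $w=W(X)-\tau W^*(X)$, and take expectations. A trap $K$ cannot contain $\tau W^*$, which attains the Bayes error. The segment from a minimizer over $K$ to $\tau W^*$ would therefore meet $\partial K$ at a point of no greater risk, a contradiction.

For (b), rescale so that $0\le D\le1$. Use features $x=(u,w)\in V\times V$, and put
$$W^*(u,w)=u,\qquad W_t(u,w)=\tau u+tw.$$
Since (2) fails and $L$ is continuous, there are a point $x^\circ$ and numbers $0<t_0<t_1$ such that $F(W)=L(W^*(x^\circ),W(x^\circ))$ satisfies
$$4g:=F(W_{t_0})-F(W_{t_1})>0.$$
We add feature points that confine $W$ near the line $\{W_t\}$ without favoring $t=0$.

**Step 1: equations for the line.** For each ordered pair $i\ne k$, choose a finite set $\mathcal B_{ik}$ whose affine span is
$$P_{ik}=\{(u,w):u_{ik}=s,\ w_{ik}=0\}.$$
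Put $\mu_{ik}(W,x)=(W(x)-W_0(x))_{ik}$. We claim that the equations $\mu_{ik}(W,b)=0$, for all $i\ne k$ and $b\in\mathcal B_{ik}$, define exactly the line $\{W_t\}$.

Each $W_t$ satisfies them. Conversely, suppose $W$ does. The affine function $\mu_{ik}(W,\cdot)=-\mu_{ki}(W,\cdot)$ vanishes on $P_{ik}$ and $P_{ki}$, which are distinct parallel hyperplanes of $\{w_{ik}=0\}$. It therefore vanishes on that subspace and equals $t_{ik}w_{ik}$ for some $t_{ik}=t_{ki}$. For distinct $i,k,l$, the identity $\mu_{ik}+\mu_{kl}=\mu_{il}$ forces $t_{ik}=t_{kl}=t_{il}$. All these coefficients thus have a common value $t$, and $W=W_t$.

Let $W_{t(W)}$ be the orthogonal projection of $W$ onto the line. By the claim and finite dimensionality, there is $C$ such that
$$\|W-W_{t(W)}\|\le C\max_{i\ne k,\ b\in\mathcal B_{ik}}|\mu_{ik}(W,b)|.\tag{6}$$

**Step 2: constants.** Define
$$\xi_{ik}=(\bar e_i+\bar e_k,0),\qquad x^\dagger=\Big(\bar e_1,\frac{\tau+1}{t_0}\bar e_2\Big),$$
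$$\psi(r)=D(\pi(s),\pi(\tau s+r))-D(\pi(s),\pi(\tau s)).$$
Let $\vec W$ denote the linear part of $W$. By (A2), choose $\rho>0$ with $\psi(r)>0$ for $0<|r|\le\rho$. Decrease $\rho$ so that, whenever $t\ge t_0$ and $\|W-W_t\|\le3C\rho$,
$$(\vec W\xi_{ik})_{il}\ge\tau/2\quad(l\notin\{i,k\}),\qquad(\vec Wx^\dagger)_{2l}\ge1/2\quad(l\ne2).\tag{7}$$
This is possible uniformly in $t$, because the expressions are linear in $W$ and their values at $W_t$ are at least $\tau$ and $1$. Decrease $\rho$ again so that
$$\|W-W_{t_0}\|\le3C\rho\quad\Longrightarrow\quad F(W)\ge F(W_{t_0})-g.\tag{8}$$
Choose $M$ with $M\psi(\pm\rho)\ge1$. Then choose $c>0$ with $ct_1<\rho$ and $2M\psi(ct_1)\le g$. Adjoin the point $b_*=(s\bar e_1,c\bar e_1)$ to $\mathcal B_{12}$. It satisfies $\mu_{12}(W_t,b_*)=ct$, and (6) remains true.

**Step 3: the model.** Let $R$ be large. Call the points
$$b+mR\xi_{ik},\qquad i\ne k,\quad b\in\mathcal B_{ik},\quad m\in\{1,2\},$$
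*anchors*, counted with multiplicity. For an anchor $a$ belonging to $(i,k)$, write $\mu_a(W)=\mu_{ik}(W,a)$.

Give mass $1$ to $x^\circ$, mass $M$ to each anchor, and mass $M'$ to $Rx^\dagger$. Choose $M'$, independently of $R$, to make up a fraction at least $1-\delta/2$ of the total. Let $X$ follow the normalized measure, and generate $Y$ from $W^*$. Set
$$K=\{W:t(W)\ge t_0,\ |\mu_a(W)|\le\rho\text{ for every anchor }a\}.$$
For $W\in K$ and $b\in\mathcal B_{ik}$,
$$|\mu_{ik}(W,b)|=|2\mu_{ik}(W,b+R\xi_{ik})-\mu_{ik}(W,b+2R\xi_{ik})|\le3\rho.$$
By (6), $\|W-W_{t(W)}\|\le3C\rho$. The case $b=b_*$ then bounds $t(W)$. Hence $K$ is a compact polytope, bounded independently of $R$, on which (7) holds.

**Step 4: the barrier.** Let $R\to\infty$. At an anchor belonging to $(i,k)$, both the true and the predicted probabilities of all other classes tend to zero, uniformly on $K$, by (7). The true logit difference between $i$ and $k$ is $s$, and the predicted one is $\tau s+\mu_a(W)$. At $Rx^\dagger$, the true and predicted probabilities tend to $e_1$ and $e_2$.

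By (A1), the unnormalized risk therefore equals a constant plus
$$\Phi(W)+o(1),\qquad\Phi(W)=F(W)+M\sum_a\psi(\mu_a(W)),$$
uniformly on $K$. Every term of $\Phi$ is non-negative there. The point $W_{t_1}$ is interior to $K$, and
$$\Phi(W_{t_1})=F(W_{t_1})+2M\psi(ct_1)\le F(W_{t_1})+g.$$
At a boundary point, one of the inequalities defining $K$ is tight. If $|\mu_a(W)|=\rho$, then $\Phi(W)\ge1\ge F(W_{t_1})+4g$. If $t(W)=t_0$, then (8) gives $\Phi(W)\ge F(W_{t_1})+3g$. Thus $\mathcal R(W_{t_1})<\min_{\partial K}\mathcal R$ for large $R$.

For large $R$, every $W\in K$ predicts class 2 at $Rx^\dagger$, where class 1 has probability at least $1-\delta/2$. Its error is at least $(1-\delta/2)^2\ge1-\delta$. The constant prediction of class 1 has error at most $\delta$. ∎

**Remark A.1.** The construction uses only that $F$ is continuous, takes values in $[0,1]$ and satisfies $F(W_{t_0})>F(W_{t_1})$. For any loss satisfying (A1) and (A2), $\ell_1$ is non-constant, so this can be arranged with $F(W)=\ell_1(\sigma(W(x^\circ)))$. This choice amounts to corrupting the label at $x^\circ$, whose share of the mass is arbitrarily small when $M'$ is large. Hence every such loss has a trap under some contamination of arbitrarily small rate.

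### A.2 Proof of Theorem 3.1(c)

Take the preceding model with $\delta=1/4$, and call its risk $\mathcal R_0$. Put $\bar W=W_{t_1}$ and $m_0=\min_{\partial K}\mathcal R_0>\mathcal R_0(\bar W)$. We add feature points that steer the flow to $\bar W$.

By symmetry, $\nabla_zL(0,0)=0$. By (A3), there is $r_0>0$ such that $L(u,\cdot)$ is strongly convex on $\{\|z\|\le r_0\}$ for all small $u$. By the implicit function theorem, its minimizer on this ball is a $C^1$ function of small $u$, vanishing at $0$ and with invertible derivative there. We can therefore choose arbitrarily small $u_1,\dots,u_{J-1}$ whose minimizers $z_1,\dots,z_{J-1}$ form a basis of $V$. Put $u_0=z_0=0$ and
$$x_j=\big(u_j,(z_j-\tau u_j)/t_1\big),\qquad0\le j<J.$$
Then $W^*(x_j)=u_j$ and $\bar W(x_j)=z_j$.

The vectors $x_1,\dots,x_{J-1}$ and a basis of $\ker\bar W$ together form a basis of the feature space. Use the coordinates in this basis as new features. This changes the parameters by a linear bijection and preserves the trap. Norms and gradients below refer to the new parameters.

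Write $W=(W',W'')$, where $W'$ consists of the intercept and the first $J-1$ columns. Then $\bar W=(\bar W',0)$ with $\bar W'=(0,z_1,\dots,z_{J-1})$, and we may assume $\|\bar W'\|\le r_0/16$. The function
$$\Gamma(W')=\sum_{j=0}^{J-1}\big[L(u_j,W(x_j))-L(u_j,z_j)\big]$$
depends only on $W'$. The map $W'\mapsto(W(x_j))_j$ is a linear bijection, and $\|W(x_j)\|\le\sqrt2\|W'\|$. Hence $\Gamma$ is $\alpha$-strongly convex on $U=\{\|W'-\bar W'\|\le r_0/4\}$ for some $\alpha>0$. Its value and gradient vanish at $\bar W'$.

Choose $0<r\le r_0/16$ and $g'>0$ such that the ball $\|W-\bar W\|\le2r$ lies in $K$, with $\mathcal R_0\le m_0-g'$ on it. Add mass $N$ at each $x_j$. The new risk is proportional to $\mathcal R_0+N\Gamma$ plus a constant. The proportionality factor only rescales time.

Let $C_0$ bound $\|\nabla\mathcal R_0\|$ on $\Omega=U\times\{\|W''\|\le2r\}$. As long as a trajectory $W[t]$ with $\|W[0]\|\le r$ stays in $\Omega$, strong convexity and Grönwall's inequality give
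$$\|W'[t]-\bar W'\|\le\frac{r_0}8e^{-N\alpha t}+\frac{C_0}{N\alpha},\qquad\|W''[t]\|\le r+C_0t.$$
For large $N$, all these trajectories stay in $\Omega$ until time $t_N=(\log N)/(N\alpha)$. At that time, uniformly in the starting point,
$$\|W'-\bar W'\|=O(1/N),\qquad\|W-\bar W\|\le2r,\qquad N\Gamma=O(1/N).$$
Thus $\mathcal R_0+N\Gamma<m_0$ at time $t_N$, and the trajectory lies in $K'=K\cap\{W'\in U\}$.

On $\partial K'$ we have $\mathcal R_0+N\Gamma\ge m_0$ for large $N$. Indeed, both terms are non-negative there, and either $W\in\partial K$ or $N\Gamma\ge N\alpha r_0^2/32$. The trajectory therefore never leaves $K'$.

Every parameter in $K'$ predicts class 2 at the atom $Rx^\dagger$, where class 1 has probability at least $7/8$. Take $c_0$ to be $3/4$ of the probability of this atom. ∎

### A.3 Proof of Theorem 3.2

Write $Q_{yj}(z)=\partial\ell_y(\sigma(z))/\partial z_j$. Shift invariance gives $\sum_jQ_{yj}=0$.

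**1 implies 2.** Theorem 3.1(b) gives (2), which immediately implies propriety at temperature $\tau$. Fix $z\in V$ and $w\in V$ with $w_y<w_k$ for all $k\ne y$. For $t,h\ge0$ and $u=(z-tw)/\tau$, condition (2) gives $L(u,z)\le L(u,z+hw)$. As $t\to\infty$ we have $\sigma(u)\to e_y$, so
$$\ell_y(\sigma(z))\le\ell_y(\sigma(z+hw)).$$
For $j\ne y$, let $w\to\bar e_j$ and differentiate at $h=0$. This gives $Q_{yj}\ge0$.

**Identity (3) and the equivalence of 2 and 3.** Assume propriety at temperature $\tau$, and put $f_y(a)=\ell_y(\sigma(\tau\log a))$. The function $b\mapsto\sum_ya_yf_y(b)$ is minimized at $b=a$, with value $H(a)$. Its gradient vanishes there, so $\partial_yH=f_y$. This is the standard representation of a proper score (Gneiting and Raftery, 2007). Differentiating again gives
$$H_{yj}(a)=\frac{\tau}{a_j}Q_{yj}(\tau\log a),\tag{9}$$
which proves the equivalence.

Next put $w=z-\tau u$. Then $w_j-w_y=\tau\log\frac{p_y^*q_j}{p_j^*q_y}$. The zero row sums and (9) give
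$$\langle\nabla_zL,w\rangle=\sum_{y\ne j}p_y^*Q_{yj}(z)(w_j-w_y)=\sum_{y\ne j}H_{yj}(q)\,p_y^*q_j\log\frac{p_y^*q_j}{p_j^*q_y}.$$
Pairing $(y,j)$ with $(j,y)$ proves (3).

**3 implies 1.** Every term of (3) is non-negative. At $z=\tau u+tw$, its left side equals $t\frac{d}{dt}L(u,\tau u+tw)$. Hence (2) holds and Theorem 3.1(a) applies.

**Constancy on the face.** Let $z_y\to-\infty$ in condition 2. On the relative interior of $\{p_y=0\}$, the loss $\ell_y$ is then non-decreasing in each remaining logit and invariant under their common shift. Any logit vector dominates any other after a large enough shift. Hence $\ell_y$ is constant there, and by continuity on the whole face. ∎

### A.4 Proof of Theorem 3.3

(a) Let $Z=\{W:W(X)=\tau W^*(X)\text{ a.s.}\}$. Let $I(W)$ be the expectation of (3) at $u=W^*(X)$ and $z=W(X)$. The function $I$ is continuous and non-negative, and it vanishes exactly on $Z$. For every $W^\circ\in Z$,
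$$\langle\nabla\mathcal R(W),W-W^\circ\rangle=I(W).$$
Thus stationary points lie in $Z$. Along gradient flow, $\frac d{dt}\|W-W^\circ\|^2=-2I(W)$. The trajectory is therefore bounded and $\int I\,dt<\infty$, so it has a limit point in $Z$. Its distance to that point is non-increasing, which gives convergence.

(b) We have $\mathcal R_\epsilon=(1-\epsilon)\mathcal R+\epsilon\mathcal R'$ with $0\le\mathcal R'\le1$, and $\mathcal R$ is non-increasing along the segment. For a trap $K$, apply this to the segment from a minimizer over $K$ to $\tau W^*$, which meets $\partial K$. ∎

### A.5 Proof of Theorem 4.1

**The assumptions.** Assumption (A1) is clear in every case. For $S_{\beta,\lambda}$, $\ell^F$ and $\ell^\phi$, the unique minimizer of $D(p^*,\cdot)$ is $p^*$, so (A2) holds with $\tau=1$. At the uniform distribution, their Hessians in $p$ are positive multiples of the identity on $V$. Differentiating $\nabla_zL(u,u)=0$ gives $\nabla^2_{zu}L=-\nabla^2_{zz}L$ at the origin, and (A3) follows.

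For the loss (1), restrict to $m$ classes and multiply the criterion by $A/(1+\beta)$. When $p$ and $p^*$ are both uniform, its gradient in $p$ along the simplex vanishes, and
$$\nabla^2_{pp}D=\big[\beta m^{1-\beta}+(1-B)m^{1-B}\big]I,\qquad\nabla^2_{pp^*}D=-m^{1-B}I.$$
The bracket is clearly positive if $B<1$. If $B\ge1$, it is positive because $\beta>B-1\ge0$ and $m^{1-\beta}\ge1\ge m^{1-B}$.

Taking $m=J$ gives (A3). For $m=2$, the implicit function theorem gives a strict local minimizer $r(s)$ with $r(0)=0$ and $r'(0)>0$. This proves (A2).

**Part (a).** In both criteria, $D(e_y,\cdot)$ equals (1) up to a constant. The derivations of wrong-logit monotonicity and face constancy in A.3 use only (2) and continuity. They therefore apply to $D(e_y,\cdot)$ for either criterion. On $\{p_y=0\}$, the function (1) is $A^{-1}\sum_jp_j^{1+\beta}$. This is non-constant when $\beta>0$ and $J\ge3$, so (2) fails.

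Now let $\beta=0$, so that $A+B=1$. The loss is a constant minus $p_y^B/(AB)$, which increases in every wrong logit. By Hölder's inequality, $\sum_yp_y^*p_y^B$ is uniquely maximized at $p_y\propto(p_y^*)^{1/A}$. Theorem 3.2 applies with $\tau=1/A$.

For the divergence, put $p^*=\sigma(u)$, $p=\sigma(u+tw)$ and $\kappa(t)=\log\sum_jp_j^*e^{tw_j}$. Then
$$S_{0,\lambda}(p^*,p)=\frac{1-\exp\{\kappa(Bt)-B\kappa(t)\}}{AB}.$$
The exponent has derivative $B[\kappa'(Bt)-\kappa'(t)]\le0$ for $t\ge0$, since $\kappa$ is convex and $B<1$. Thus (2) holds with $\tau=1$.

**Part (b).** Put $a=1-\eta$ and $b=\eta/(J-1)$, so that $a>b>0$. On $\{p_y=0\}$,
$$\ell^F_y(p)=-a\log b-b\sum_{k\ne y}\log\big(b+(a-b)p_k\big).$$
This is strictly convex on the face, hence non-constant.

**Part (c).** Put $\chi(v)=v\phi'(v)-\phi(v)$. If the loss were trap-free, $\sum_{k\ne y}\chi(p_k)$ would be constant on a simplex with at least three coordinates. Transferring mass between two coordinates gives $\chi'(v)=\chi'(v')$ whenever $v,v'>0$ and $v+v'<1$. Thus $\chi'(v)=v\phi''(v)$ is a positive constant. Then $\phi'$ is unbounded at zero, a contradiction. ∎

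### A.6 Proof of Theorem 4.2

Write $N_\gamma(a)=\|a\|_{1+\gamma}$, so that $\bar\ell_y=1-\int_0^1\partial_yN_\gamma\,d\gamma$. The range is clear, and continuity on $\Delta_J$ follows by dominated convergence. Hölder's inequality gives strict propriety, with entropy $H(a)=\sum_ja_j-\int_0^1N_\gamma(a)\,d\gamma$.

Suppose $p\in\Delta_J$ and $\min_jp_j\ge e^{-\Lambda}$. Then $\Lambda\ge\log2>1/2$ and $N_\gamma(p)\le1$. For $y\ne j$,
$$H_{yj}(p)=\int_0^1\frac{\gamma(p_yp_j)^\gamma}{N_\gamma(p)^{1+2\gamma}}d\gamma\ge\int_0^1\gamma e^{-2\gamma\Lambda}d\gamma\ge\frac{1-2/e}{4\Lambda^2}\ge\frac1{16\Lambda^2},\tag{10}$$
where the second inequality restricts the integral to $[0,1/(2\Lambda)]$. By homogeneity, $H_{yj}>0$ on $(0,\infty)^J$, so $\bar\ell$ is trap-free.

**Part (a).** For interior $p$ and $v\in V$, put $\tilde p_j=(p_j/N_\gamma(p))^{1+\gamma}$ and $m=\sum_j\tilde p_jv_j/p_j$. Differentiation and the Cauchy–Schwarz inequality give
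$$\nabla^2N_\gamma(p)[v,v]=\gamma N_\gamma(p)\sum_j\tilde p_j\Big(\frac{v_j}{p_j}-m\Big)^2\ge\frac{\gamma\|v-mp\|_1^2}{N_\gamma(p)^\gamma\sum_jp_j^{1-\gamma}}\ge\frac{\gamma}{4J^\gamma}\|v\|_1^2.$$
The last step uses $\sum_jp_j^{1-\gamma}\le J^\gamma$ and $|m|\le\|v-mp\|_1$, the latter because $\sum_jv_j=0$.

By Euler's identity, $D(p^*,p)-D(p^*,p^*)$ is the integral over $\gamma$ of the Bregman divergence of $N_\gamma$. Taylor's formula and the integral bound in (10), with $\Lambda=\log J$, give
$$D(p^*,p)-D(p^*,p^*)\ge\frac{\|p-p^*\|_1^2}8\int_0^1\gamma J^{-\gamma}d\gamma\ge\frac{\|p-p^*\|_1^2}{128(\log J)^2}.$$
This extends to the boundary by continuity. Since $0\le\bar\ell\le1$, the hypothesis bounds the expectation of the left side by $\epsilon/(1-\epsilon)$.

**Part (b).** If all the weights $H_{yj}$ in (3) are replaced by one, the sum equals $\mathrm{KL}(p^*\|q)+\mathrm{KL}(q\|p^*)$. Hence (10) gives, for every output $z$ of the network,
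$$\langle\nabla_zL(u,z),z-u\rangle\ge\frac{\mathrm{KL}(\sigma(u)\|\sigma(z))}{16\Lambda^2}.\tag{11}$$
The integrand in (4) has logit gradient $\gamma\tilde p_y^{\gamma/(1+\gamma)}(e_y-\tilde p)$, whose norm is at most $\sqrt2\gamma$. The logit gradient of $\bar\ell_y$ thus has norm at most one, and its parameter gradient has norm at most $G$.

Let $g_i$ be the gradient at $\theta_i$ for the $i$th clean observation, and $\tilde g_i$ the gradient actually used. With $h=\varrho/(G\sqrt n)$, projection gives
$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2h\langle\tilde g_i,\theta_i-\theta^*\rangle+h^2G^2.$$
Summing as in Zinkevich (2003) yields $\sum_i\langle\tilde g_i,\theta_i-\theta^*\rangle\le\varrho G\sqrt n$. Each replacement changes a summand by at most $2\varrho G$. Therefore
$$\frac1n\sum_iE\langle g_i,\theta_i-\theta^*\rangle\le\frac{\varrho G}{\sqrt n}+2\varrho G\epsilon.\tag{12}$$
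The $i$th clean observation is independent of $\theta_i$. By (5) and $\|\nabla_zL\|\le1$,
$$E\langle g_i,\theta_i-\theta^*\rangle\ge E\big\langle\nabla_zL\big(u(X),z(X;\theta_i)\big),\,z(X;\theta_i)-u(X)\big\rangle-\zeta.$$
Combining this with (11) and (12) proves the bound. ∎

## References

Auer, P., Herbster, M. and Warmuth, M. (1996). Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8.

Basu, A., Harris, I., Hjort, N. and Jones, M. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85.

Castilla, E., Ghosh, A., Martín, N. and Pardo, L. (2018). New robust statistical procedures for the polytomous logistic regression models. *Biometrics* 74.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis* 99.

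Ghosh, A., Harris, I., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. *Bernoulli* 23.

Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102.

Jana, S. and Ghosh, A. (2026). rSDNet: Unified robust neural learning against label noise and adversarial attacks. arXiv:2603.17628.

Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.

Majumdar, S., Deo, A., Saha, P. P. and Ghosh, A. (2026). No unique minimizer, no problem: On the consistency of robust neural classifiers. arXiv:2608.08489.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46.

Patrini, G., Rozza, A., Menon, A., Nock, R. and Qu, L. (2017). Making deep neural networks robust to label noise: A loss correction approach. *CVPR*.

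Reid, M., Williamson, R. and Sun, P. (2012). The convexity and design of composite multiclass losses. *ICML*.

Sablica, L., Hornik, K. and Rusch, T. (2026). Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425.

Schnakenberg, J. (1976). Network theory of microscopic and macroscopic behavior of master equation systems. *Reviews of Modern Physics* 48.

Sypherd, T., Diaz, M., Cava, J., Dasarathy, G., Kairouz, P. and Sankar, L. (2022). A tunable loss function for robust classification: Calibration, landscape, and generalization. *IEEE Transactions on Information Theory* 68.

Topkis, D. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Yun, C., Sra, S. and Jadbabaie, A. (2019). Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*.

Zhang, Z. and Sabuncu, M. (2018). Generalized cross entropy loss for training deep neural networks with noisy labels. *NeurIPS*.

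Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
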